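# Learning Linear Combinations of Monotone DNF Formulas with Queries in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact learning of a function of $n$ boolean variables that is a linear combination, over an arbitrary field, of $s$ monotone DNF formulas having $t$ monomials in all. A sparse polynomial is the case in which every formula is a single monomial. We give a deterministic algorithm that identifies any such function from membership queries and improper equivalence queries in time $n^{O(\log s\,\log t\,\log n)}$, counting field operations at unit cost. Polynomial time is impossible, even over GF(2), if pseudorandom generators of constant locality and polynomial stretch exist. The algorithm comes from a general reduction of learning a function of hidden monomials to an extrapolation problem about short monomials. The same reduction learns, in quasi-polynomial time, quotients of two such linear combinations with nowhere-zero denominator, and boolean functions that such a combination over the reals approximates to within $1/3$ at every point.

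## 1 Introduction

This paper concerns the learning of functions of the form

$$f(x)=\sum_{i=1}^{s}c_i\,\varphi_i(x),\qquad x\in\{0,1\}^n, \tag{1}$$

where the coefficients $c_i$ lie in a field and each $\varphi_i$ is a monotone DNF formula, that is, an OR of monomials in unnegated variables. We write $t$ for the total number of distinct monomials. Over GF(2), these functions are the depth-three XOR-OR-AND circuits with unnegated inputs.

We work in Angluin's model of exact learning [1]. A *membership query* asks for the value of $f$ at a point. An *equivalence query* proposes a hypothesis, and is answered either by confirmation or by a point at which the hypothesis is wrong. Our hypotheses are programs that can be evaluated without the oracles, within the time bound of the learner. They need not have the form (1). The learner is given upper bounds on $s$ and $t$.

Two extreme cases of (1) are classical. When $s=1$, the target is a monotone DNF formula, which Angluin [1] learns in polynomial time. When every $\varphi_i$ is one monomial, the target is a sparse polynomial, which Schapire and Sellie [22] learn in polynomial time. The two algorithms rest on different facts. The first needs the minimal nonzero points of $f$ to be monomials of the target. The second needs the matrix $f(x\wedge y)$ to have small rank. Neither fact survives in (1).

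Our main result is that every function of the form (1) can be learned deterministically in time $n^{O(\log s\log t\log n)}$. There is no restriction on the lengths of the monomials or on how the formulas overlap. By the standard simulation of equivalence queries [1], the class is also PAC learnable with membership queries in quasi-polynomial time under every distribution.

Unlike the two classical cases, this class does not appear to be learnable in polynomial time. We prove that a polynomial-time learner, even over GF(2), would break every pseudorandom generator of constant locality and polynomial stretch.

The algorithm makes little use of addition. Think of the $t$ monomials as a hidden layer, feeding an unknown function from some class $\mathcal G$. We show that it is enough to solve the following problem: when all the monomials have length $O(\log t)$ and there are $2D$ variables, compute the value at the all-ones point from the values at points with at most $D$ ones. Any procedure for this problem gives a learner that makes $n^{O(D\log n)}$ steps and calls to the procedure, for monomials of any length. We also prove a partial converse. If the value at the all-ones point is not determined, then a simple closure of the class encodes arbitrary DNF formulas on more than $D$ variables.

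The reduction gives quasi-polynomial algorithms for two further classes. One consists of quotients of functions of the form (1) whose denominator never vanishes. The other consists of boolean functions that are within $1/3$, at every point, of a real function of the form (1). Schapire and Sellie singled out targets that are only approximately sparse as an important open problem. Our result treats its pointwise, boolean version for this larger class. It says nothing about approximation on average.

**Previous work.** Schapire and Sellie [22] also asked whether sums of terms with negated variables can be learned. They can, in polynomial time, by means of multiplicity automata; see Beimel et al. [4]. That method depends on rank, and the same paper shows that it does not cover even one monotone DNF formula. Bshouty [7] learns every function that has both a small DNF and a small CNF formula.

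The closest earlier work is that of Takimoto, Sakai and Maruoka [23], who study XORs of nested monotone DNF formulas. With membership and equivalence queries, they learn XORs of a constant number of formulas. For an unbounded number, they use subset and superset queries. Nested XORs are essentially the monotone term decision lists of Guijarro, Lavín and Raghavan [13], who learn restricted classes of such lists. We know of no earlier quasi-polynomial algorithm for an XOR of polynomially many arbitrary monotone DNF formulas.

Chattopadhyay, Dahiya and Lovett [9] proved that a boolean function within $1/3$ of a $t$-sparse real polynomial has exact sparsity $n^{O(\log^2t)}$. Together with [22], this already gives quasi-polynomial learning of boolean functions approximated by ordinary sparse polynomials.

If negations are allowed, even one DNF formula is a major obstacle. The best bound we know for polynomial-size DNF is $2^{\tilde O(n^{1/3})}$ [19]. Under cryptographic assumptions, membership queries do not help for this class [3], and polynomial-time learning is impossible [10].

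Several parts of our proof are borrowed. Lemma 2 is an easy one-sided relative of Håstad's switching lemma [14]. Extending a function outward from a Hamming ball by local votes appears in Gopalan et al. [12]. Branching on a variable shared by many long terms is familiar from DNF learning [8] and proof complexity [5], and Knop et al. [20] use trees with few zeros on each path to study sparse polynomials. We turn such trees into lists as Blum does [6], and learn the lists by the standard online method of demoting rules (compare [15]). The step that connects these tools is Theorem 4. It supplies a small set of queries that determine the target's value and also force the long monomials to share variables.

Section 2 defines the extrapolation problem and solves it for (1). Section 3 presents the algorithm. Section 4 proves the combinatorial facts on which it depends, and Section 5 analyzes it. Sections 6 and 7 contain the further applications and the lower bounds.

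## 2 Hidden Monomials and Extrapolation

We identify a point of $\{0,1\}^n$ with the subset of $[n]=\{1,\dots,n\}$ on which it is 1. The monomial of a set $T$ has value 1 at $x$ exactly when $T\subseteq x$. The empty monomial is the constant 1. Logarithms are binary, and $n,s,t\ge2$.

Let $Y$ be a set of values. Storing or comparing values costs one step, as does an arithmetic operation when $Y$ is a group or a field. A *combiner* is a partial function $g:\{0,1\}^t\to Y$. For a set $\mathcal G$ of combiners, a *$\mathcal G$-function* is a function

$$f(x)=g(m_1(x),\dots,m_t(x)),$$

where $g\in\mathcal G$, each $m_j$ is a monomial or the constant 0, and $g$ is defined at every argument that arises. It has *width at most $d$* if it has such a representation with at most $d$ variables in each monomial.

The functions (1) arise from the combiners $g(w)=\sum_{i=1}^s c_i\bigvee_{j\in S_i}w_j$. We call them *sums of $s$ formulas*. The definition makes sense with coefficients in any abelian group.

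**Lemma 1** *Every boolean function of $k$ monotone DNF formulas is a sum of at most $2^k$ formulas with integer coefficients. The sum uses only the original monomials and the empty monomial.*

**Proof:** Write the function as an integer multilinear polynomial in $1-\varphi_1,\dots,1-\varphi_k$. Then use the identity $\prod_{i\in I}(1-\varphi_i)=1-\bigvee_{i\in I}\varphi_i$ and collect the constants. ■

We now define the only property of $\mathcal G$ that the algorithm needs. Let $D\ge d\ge 1$ be integers. A *$(d,D)$-extrapolator* for $\mathcal G$ is a deterministic procedure whose input is a table of values indexed by the sets $y\subseteq[2D]$ with $|y|\le D$. Whenever the table agrees with a $\mathcal G$-function $F$ of width at most $d$ on $2D$ variables, the procedure must return $F([2D])$. On any other table it may return any value.

For example, an AND of monomials has no extrapolator when $t\ge 2D$, since $y_1\cdots y_{2D}$ and the constant 0 give the same table. Sums of formulas do have one. The reason is that a narrow monotone formula becomes very simple when most of its variables are set to 1.

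**Lemma 2** *Let $\varphi$ be a monotone DNF formula on $N$ variables whose terms have at most $d$ variables. Choose a set $\sigma$ of $r$ variables uniformly at random, and set all other variables to 1. With probability at least $1-(2dr/N)^k$, the resulting function is an integer polynomial of degree less than $k$.*

**Proof:** Order the terms of $\varphi$, and evaluate the restricted function by the following decision tree. Take the first term none of whose variables has been answered 0. If there is no such term, output 0. If the term has no unqueried variable in $\sigma$, output 1. Otherwise query one such variable and repeat.

Suppose that some path makes at least $k$ queries, the first $k$ being $v_1,\dots,v_k$. The term from which $v_i$ is taken is determined by the earlier queries and answers, without reference to $\sigma$. Hence $(v_1,\dots,v_k)$ belongs to a collection of at most $(2d)^k$ sequences of distinct variables, and this collection does not depend on $\sigma$. Each sequence lies inside $\sigma$ with probability at most $(r/N)^k$. If none does, the tree has depth less than $k$, and so computes an integer polynomial of degree less than $k$. ■

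We will use several times the fact that a polynomial $p$ of degree less than $|\sigma|$ in the variables of $\sigma$ satisfies

$$\sum_{\tau\subseteq\sigma}(-1)^{|\tau|}\,p(\sigma\setminus\tau)=0. \tag{2}$$

**Lemma 3** *Let $k=\lceil\log s\rceil+2$ and $D=4dk$. Sums of $s$ formulas over any abelian group have a $(d,D)$-extrapolator that runs in time $2^{O(D)}$.*

**Proof:** We compute $F(y)$ for all $y\subseteq[2D]$ in order of increasing size. Suppose that $|y|>D$ and that $F$ is known on the proper subsets of $y$. Each $k$-element set $\sigma\subseteq y$ votes for the value

$$-\sum_{\emptyset\ne\tau\subseteq\sigma}(-1)^{|\tau|}F(y\setminus\tau),$$

and we take the most frequent vote.

To see that this is correct, set the variables outside $y$ to 0 and apply Lemma 2 with $N=|y|$ and $r=k$. Each of the $s$ formulas has degree at least $k$ for at most a $2^{-k}\le1/(4s)$ fraction of the sets $\sigma$. So for at least three quarters of these sets, all the formulas satisfy (2), and the vote is $F(y)$. ■

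## 3 The Algorithm

Fix a target $\mathcal G$-function $f$. We refer to the sets of variables of its nonzero monomials as the *hidden sets*. From now on,

$$d=2^{11}\lceil\log t\rceil,$$

and we assume that a $(d,D)$-extrapolator $E$ for $\mathcal G$ is available. Put $B=2D$, and let $K$ be the power of two with $8B/d\le K<16B/d$. We may assume $D<n$, since otherwise we can afford to query the entire truth table.

The algorithm works on *intervals* $[a,b]=\{x:a\subseteq x\subseteq b\}$. A hidden set $T$ is *live* in $[a,b]$ if $T\subseteq b$, and its *residue* is then $T\setminus a$. The *width* of the interval is the largest size of a residue, or 0 if no set is live. Passing to a subinterval cannot increase the width. On an interval of width 0, the target is constant.

Our aim is to reduce intervals of width less than $\ell$ to intervals of width less than $\ell/2$. To do so, we delete blocks of variables from the input. The blocks are sparse enough that any one residue meets few of them, which lets $E$ recover the original value. They are also dense enough that the long residues surviving the deletion must overlap heavily.

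For each power of two $\ell$, we use a family $\mathcal H_\ell$ of blocks with the following property: a random block contains each variable with probability $1/(K\ell)$, and these events are pairwise independent. To construct it, let $q$ be the least power of two that is at least $\max(n,K\ell)$. Identify the variables with distinct elements of $\mathrm{GF}(q)$, fix a set $U$ of $q/(K\ell)$ field elements, and take the $q^2$ blocks $\{v:\alpha v+\beta\in U\}$ for $\alpha,\beta\in\mathrm{GF}(q)$.

A *mask system* is a sequence $(H_1,\dots,H_B)\in\mathcal H_\ell^B$. For an interval $[a,b]$ and a set $y\subseteq[B]$, it defines the *mask*

$$b_y=b\setminus\bigcup_{i\notin y}(H_i\setminus a).$$

Thus $a\subseteq b_y\subseteq b$, and $b_{[B]}=b$.

The hypothesis is built from two kinds of objects, *predictors* and *lists*. Each is responsible for an interval and supports two operations on points $u$ of that interval. The operation VALUE$(u)$ guesses $f(u)$ without making a query. The operation CORRECT$(u)$ is called only when that guess is wrong. During a correction an object may *resign*, after which it is discarded. The main loop is shown in Figure 1.

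```
LEARNHIDDEN
 1  P ← new PREDICTOR(⌈log(n+1)⌉, ∅, [n])
 2  loop
 3     ask an equivalence query for P.VALUE
 4     if it succeeds then halt and output P.VALUE
 5     P.CORRECT(u), where u is the counterexample
```

Figure 1: The main loop.

The object PREDICTOR$(j,a,b)$ is intended for an interval of width less than $2^j$. When $j=0$, it queries $f(a)$ on creation, always guesses this value, and resigns if corrected. When $j\ge1$, it tries the mask systems in $\mathcal H_{2^j}^B$ one after another, as in Figure 2.

```
PREDICTOR(j, a, b), for j ≥ 1
State: a mask system, initially the first one, and an object
       L[y] = LIST(j−1, a, b_y) for each y ⊆ [B] with |y| ≤ D

VALUE(u)
 1  return E applied to the table y ↦ L[y].VALUE(u ∩ b_y)

CORRECT(u)
 1  query f(u ∩ b_y) for every y with |y| ≤ D
 2  if L[y].VALUE(u ∩ b_y) ≠ f(u ∩ b_y) for some y then
 3     call L[y].CORRECT(u ∩ b_y) for one such y
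 4     if L[y] did not resign then return
 5  if no mask system remains then resign
 6  else take the next mask system and create every L[y] afresh
```

Figure 2: A predictor.

The object LIST$(j,a,b)$, shown in Figure 3, has a rule for each set $Z\subseteq b\setminus a$ with $|Z|\le D$. The rule applies to the points disjoint from $Z$. It has a *rank*, a *floor* $a_Z$, and a predictor for the interval $[a_Z,b\setminus Z]$. Among the rules that apply to a point, the list uses one of least rank, breaking ties in a fixed order. Some rule always applies, since $Z$ may be empty. We write $R=(n+1)^D$, an upper bound on the number of rules.

```
LIST(j, a, b)
On creation: query f(a); give every Z rank 1 and call RESET(Z)

RESET(Z)
 1  a_Z ← b \ Z;  P[Z] ← new PREDICTOR(j, a_Z, b \ Z)

VALUE(u)
 1  Z ← the rule of least rank with Z ∩ u = ∅
 2  if a_Z ⊆ u then return P[Z].VALUE(u) else return f(a)

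CORRECT(u)
 1  Z ← the rule of least rank with Z ∩ u = ∅
 2  if rank(Z) > R then resign
 3  else if a_Z ⊈ u then
 4     a_Z ← a_Z ∩ u;  P[Z] ← new PREDICTOR(j, a_Z, b \ Z)
 5  else
 6     P[Z].CORRECT(u)
 7     if P[Z] resigned then increase rank(Z) by 1 and RESET(Z)
```

Figure 3: A list.

The algorithm never tries to find the hidden sets. They occur only in the analysis.

## 4 Properties of Mask Systems

A decision tree on $[a,b]$ queries variables of $b\setminus a$, and each of its nodes corresponds to a subinterval. We call $[a,b]$ *$\ell$-reducible* if it has a decision tree in which every path has at most $D$ zero answers and every leaf has width less than $\ell$. A path may have any number of answers equal to one.

Given a mask system and a hidden set $T$ live in $[a,b]$, let

$$N(T)=\{i\in[B]:H_i\cap(T\setminus a)\ne\emptyset\}.$$

By the definition of the masks,

$$T\subseteq b_y\quad\Longleftrightarrow\quad N(T)\subseteq y. \tag{3}$$

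The following theorem concerns only the family of hidden sets. The combiner plays no part in it.

**Theorem 4** *Let $\ell\ge2$ be a power of two, and let $[a,b]$ have width less than $\ell$. Some mask system in $\mathcal H_\ell^B$ has both of the following properties:*

1. *$|N(T)|\le d$ for every live set $T$.*
2. *$[a,b_y]$ is $(\ell/2)$-reducible for every $y\subseteq[B]$ with $|y|\le D$.*

We prepare for the proof with two lemmas. Put $\kappa=64K$. Our choices of $d$ and $K$ give

$$\kappa\lceil\log t\rceil<D. \tag{4}$$

**Lemma 5** *Under the hypotheses of Theorem 4, some mask system has property 1 and also the following property: every union of at most $\kappa$ residues that has at least $\kappa\ell/4$ elements meets more than $D$ of the $B$ blocks.*

**Proof:** Choose the blocks independently at random from $\mathcal H_\ell$. A block meets a given residue with probability at most $1/K$. The probability that at least $d$ blocks meet it is therefore at most

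$$\binom Bd K^{-d}\le\left(\frac{eB}{dK}\right)^d\le2^{-d}.$$

So property 1 fails with probability at most $t2^{-d}\le1/4$.

Now let $W$ be a set of at least $\kappa\ell/4$ variables. For a random block $H$, the size of $H\cap W$ has mean $\mu\ge16$. By pairwise independence its variance is at most $\mu$, so Chebyshev's inequality shows that $H$ misses $W$ with probability at most $1/16$. The probability that at least $D$ of the $2D$ blocks miss $W$ is then at most $2^{2D}16^{-D}=2^{-2D}$.

By (4), there are at most $t^\kappa\le2^D$ unions to consider. The second property thus fails with probability at most $2^{-D}\le1/4$, and some system has both properties. ■

The next lemma says that all the residues surviving a mask lie almost entirely within one small set.

**Lemma 6** *Fix a system as in Lemma 5, and let $|y|\le D$. There is a set $C$ with $|C|<\kappa\ell/4$ such that every residue in $[a,b_y]$ has fewer than $\ell/4$ elements outside $C$.*

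**Proof:** By (3), the residues of sets live in $[a,b_y]$ meet only blocks indexed by $y$. Lemma 5 then shows that any union of at most $\kappa$ of them has fewer than $\kappa\ell/4$ elements.

Start with $C=\emptyset$. While some such residue has at least $\ell/4$ elements outside $C$, add that residue to $C$. After $\kappa$ additions we would have $|C|\ge\kappa\ell/4$, which is impossible. The process therefore stops earlier, and the final $C$ has both properties. ■

**Proof of Theorem 4:** Take the system of Lemma 5. Fix $y$ with $|y|\le D$, and let $C$ be as in Lemma 6. In any subinterval of $[a,b_y]$, call a hidden set *long* if it is live there and its residue there has at least $\ell/2$ elements.

The residue of a long set has more than $\ell/4$ elements in $C$, while $|C|<\kappa\ell/4$. So if there are any long sets, some variable of $C$ belongs to the residues of more than a $1/\kappa$ fraction of them. Such a variable is not yet fixed in the subinterval. Build a tree by querying such a variable at every node, stopping when no long set remains. Every leaf has width less than $\ell/2$.

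No answer creates a long set, and a zero answer removes more than a $1/\kappa$ fraction of them. After $\kappa\lceil\log t\rceil$ zero answers, their number is at most $te^{-\lceil\log t\rceil}<1$. By (4), no path has more than $D$ zero answers. ■

Finally, the leaf reached by a point can be recognized from the zero answers alone.

**Lemma 7** *Number the leaves of a decision tree on $[a,b]$ in depth-first order, taking zero branches first. Let $Z_i$ be the set of variables answered 0 on the path to leaf $i$. Then the sets $Z_i$ are distinct, and each $u\in[a,b]$ reaches the first leaf $i$ with $Z_i\cap u=\emptyset$.*

**Proof:** Let $u$ reach leaf $i$, so that $Z_i\cap u=\emptyset$. If $i'<i$, the two paths part at a variable that is answered 0 on the way to $i'$ and 1 on the way to $i$. This variable belongs to $Z_{i'}$ and to $u$, but not to $Z_i$. ■

## 5 Analysis and Correctness

We show that an object never resigns on an interval of the kind it is intended for. We then bound the number of corrections that an object can receive on any interval at all.

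**Lemma 8** *For every $j\ge0$:*

1. *If $[a,b]$ has width less than $2^j$, then* PREDICTOR$(j,a,b)$ *never resigns.*
2. *If $[a,b]$ is $2^j$-reducible, then* LIST$(j,a,b)$ *never resigns.*

**Proof:** Part 1 holds for $j=0$ because $f$ is then constant on $[a,b]$.

*Part 1 for $j$ implies part 2 for $j$.* Take a tree witnessing reducibility, and number its leaves as in Lemma 7. Leaf $i$ is an interval $[a_i,b\setminus Z_i]$ of width less than $2^j$. The sets $Z_i$ are distinct rules of the list, so there are at most $R$ leaves.

We claim that at all times $\operatorname{rank}(Z_i)\le i$ for every $i$. This holds initially. Suppose it has held so far, and consider the period since $Z_i$ received rank $i$ and was reset. During this period every $Z_{i'}$ with $i'<i$ has smaller rank. So if $Z_i$ is selected for a point $u$, none of these earlier rules applies to $u$. By Lemma 7, $u$ lies in leaf $i$, and so $u\supseteq a_i$.

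The floor of $Z_i$ is the intersection of $b\setminus Z_i$ with some of these points, and therefore contains $a_i$. Every predictor created for $Z_i$ during the period thus works on a subinterval of leaf $i$. By part 1 it never resigns, and the rank of $Z_i$ is not increased. This proves the claim. Since some $Z_i$ applies to every point, the selected rule always has rank at most $R$, and the list never resigns.

*Part 2 for $j-1$ implies part 1 for $j$.* It suffices to show that the predictor never abandons the mask system supplied by Theorem 4 with $\ell=2^j$. While that system is in use, none of the lists resigns, by property 2 of the theorem.

For $u\in[a,b]$, define $F_u(y)=f(u\cap b_y)$ for $y\subseteq[B]$. Consider the monomial of a hidden set $T$, evaluated at $u\cap b_y$, as a function of $y$. If $T\not\subseteq u$, it is identically 0. If $T\subseteq u$, then $T$ is live, and by (3) it is the monomial of $N(T)$. By property 1, $F_u$ is therefore a $\mathcal G$-function of width at most $d$ on $2D$ variables.

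It follows that if every list guesses correctly at its point $u\cap b_y$, then $E$ returns $F_u([B])=f(u)$. So whenever CORRECT$(u)$ is called, some list is wrong. That list is corrected and does not resign, and line 5 of Figure 2 is never reached. ■

**Lemma 9** *Let $j\le\lceil\log(n+1)\rceil$. On any interval, a predictor of level $j$ receives at most $n^{O(Dj)}$ corrections. Creating it, evaluating it, or correcting it once takes $n^{O(D(j+1))}$ steps, membership queries and calls to $E$.*

**Proof:** Let $M_j$ be the largest possible number of corrections, including one that causes resignation. Then $M_0=1$.

Consider a list of level $j$. While a given rule has a given rank, its floor shrinks at most $n$ times, so it uses at most $n+1$ predictors. It therefore receives at most $n+(n+1)M_j\le2(n+1)M_j$ corrections at that rank. There are at most $R$ rules, and a correction at a rank above $R$ makes the list resign. So the list receives at most

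$$M'_j=2R^2(n+1)M_j+1$$

corrections.

A predictor of level $j+1$ tries at most $q^{2B}$ mask systems. With each system, every correction except possibly the last is passed to one of at most $2^B$ lists. Hence

$$M_{j+1}\le q^{2B}\,(2^BM'_j+1).$$

Here $K<32D/d<n$ and $\ell\le2n$, so $q\le4n^2$. This gives $M_{j+1}\le n^{O(D)}M_j$, as required.

At any moment, a predictor of level $j$ contains $O((2^BR)^j)$ objects. Creation and evaluation process each object at most once. A correction follows a single chain of objects downward, and at each step it at most evaluates and recreates the objects below. The bound on the work follows. ■

We can now state the general result.

**Theorem 10** *Let $\mathcal G$ be a set of combiners with $t$ inputs, and let $d=2^{11}\lceil\log t\rceil$. Given a $(d,D)$-extrapolator $E$ for $\mathcal G$, every $\mathcal G$-function on $n$ variables can be exactly learned by a deterministic algorithm that makes $n^{O(D\log n)}$ steps, membership queries, equivalence queries and calls to $E$.*

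**Proof:** If $D\ge n$, query the whole truth table. Otherwise run LEARNHIDDEN. The whole cube has width at most $n$, so by Lemma 8 the top predictor never resigns. Each unsuccessful equivalence query causes one correction. Lemma 9 bounds both the number of corrections and the cost of each by $n^{O(D\log n)}$. The algorithm therefore halts within the stated bounds, and it halts only on a successful equivalence query. ■

Combining this with Lemma 3, in which $D=O(\log s\log t)$, gives our main result.

**Theorem 11** *Over any field, and indeed any abelian group, a linear combination of $s$ monotone DNF formulas on $n$ variables with $t$ monomials in all can be exactly learned from membership and equivalence queries in deterministic time $n^{O(\log s\,\log t\,\log n)}$, with operations on values counted at unit cost.*

## 6 Applications and Extensions

**Polynomials in hidden monomials.** Consider a sum of $s$ products, each with a coefficient, in which every factor is one of $t$ unknown monomials or the negation of one. The unnegated factors of a product multiply to a single monomial $m$. If $\varphi$ is the OR of the negated monomials, the product equals

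$$m(1-\varphi)=(m\vee\varphi)-\varphi. \tag{5}$$

The function is therefore a sum of $2s$ formulas with at most $t+s$ monomials, and Theorem 11 applies. In other words, sparse polynomials with negated variables remain learnable, in quasi-polynomial time, when their variables are replaced by unknown monomials.

Schapire and Sellie [22] learn sums of logarithmic-depth decision trees whose nodes test monomials. Each leaf of such a tree contributes one product of the kind just described, whatever its depth. So Theorem 11 also covers weighted sums of polynomially many such trees of polynomial size and unrestricted depth.

**Quotients.** We next allow division. The numerator and denominator may even be chosen differently for different points.

**Theorem 12** *Let $f$ map $\{0,1\}^n$ to a field. Suppose there is a collection of $t$ monomials with the following property. For every point $u$ there are sums $P_u,Q_u$ of at most $s$ formulas, built from these monomials, such that $Q_u(u)\ne0$ and $Q_uf=P_u$ on the whole cube. Then $f$ can be exactly learned from membership and equivalence queries in deterministic time $n^{O(\log s\log t\log n)}$, with field operations at unit cost.*

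**Proof:** Let $\mathcal G$ consist of the partial functions $g$ with the following property: for each $w$ in the domain of $g$, there are linear combinations $P,Q$ of at most $s$ ORs of inputs such that $Q(w)\ne0$ and $Qg=P$ throughout the domain. If two points $u,u'$ satisfy the same monomials, then $f(u')=P_u(u)/Q_u(u)=f(u)$. Hence $f$ is a $\mathcal G$-function.

Put $k=\lceil\log s\rceil+3$, $r=2k$ and $D=4dr$. As in Lemma 3, we fill in the table of a $\mathcal G$-function $F$ of width at most $d$ in order of increasing size. For $|y|>D$, each $r$-element set $\sigma\subseteq y$ votes as follows. It solves a linear system to find polynomials $P',Q'$ of degree less than $k$ on the subcube $[y\setminus\sigma,y]$ such that $Q'(y)=1$ and $Q'F=P'$ at every point of the subcube except possibly $y$. If there is a solution, it votes for $P'(y)$.

Let $P,Q$ be sums of $s$ formulas of width at most $d$ with $Q(y)\neq0$ and $QF=P$. By Lemma 2, all $2s$ formulas have degree less than $k$ on the subcube for at least three quarters of the sets $\sigma$. Fix such a $\sigma$. The system has a solution, namely $P/Q(y)$ and $Q/Q(y)$.

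For any solution $P',Q'$, the polynomial $P'Q-PQ'$ has degree less than $r$ and vanishes on the subcube except possibly at $y$. By (2) it vanishes at $y$ too. Thus $P'(y)=P(y)/Q(y)=F(y)$, and the majority vote is correct. The extrapolator takes time $2^{O(D)}$, and Theorem 10 applies. ■

In particular, we can learn $P/Q$ when $P$ and $Q$ are sums of formulas and $Q$ never vanishes, although the oracle reveals neither $P$ nor $Q$. This includes quotients of sparse polynomials, with or without negated variables.

The theorem also gives a quasi-polynomial analogue, over hidden monomials, of Bshouty's theorem [7]. Suppose that a boolean function $f$ and its complement are both ORs of polynomially many products, each of polynomially many monomials and negated monomials. Take $Q_u$ to be a product that $u$ satisfies, written as in (5), and take $P_u=f(u)Q_u$.

**Approximation.** The target need not have an exact representation of the form (1). We use a theorem of Nisan and Szegedy [21]: a real polynomial that is within $1/3$ of the AND of $r$ variables at every boolean point has degree at least $\sqrt{r/6}$.

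**Theorem 13** *Let $f:\{0,1\}^n\to\{0,1\}$ satisfy $|f(x)-p(x)|\le1/3$ for all $x$, where $p$ is a real sum of $s$ formulas with $t$ monomials in all. Then $f$ can be exactly learned from membership and equivalence queries to $f$ in deterministic time $n^{O(\log^2s\,\log t\,\log n)}$. No bound on the coefficients of $p$ is needed.*

**Proof:** Let $\mathcal G$ consist of the partial boolean functions that are within $1/3$, on their domains, of a real linear combination of $s$ ORs of inputs. Since $f$ is obtained by rounding $p$, it is a $\mathcal G$-function.

Fix a univariate polynomial $A$ that maps $[-1/3,1/3]$ into $[-1/6,1/6]$ and $[2/3,4/3]$ into $[5/6,7/6]$. One exists by the Weierstrass approximation theorem. Let $\gamma$ be its degree, and put $k=\lceil\log s\rceil+2$, $r=6\gamma^2k^2$ and $D=4dr$.

Again we fill in the table of $F$ in order of increasing size. For $|y|>D$, each $r$-element set $\sigma\subseteq y$ tries both boolean values for $F(y)$. It accepts a value if the completed table on $[y\setminus\sigma,y]$ is within $1/6$ of a polynomial of degree less than $\gamma k$. This is a linear program of size $2^{O(r)}$. If exactly one value is accepted, $\sigma$ votes for it.

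The two values cannot both be accepted. The difference of their polynomials would be within $1/3$ of the AND of $r$ variables and would have degree less than $\gamma k=\sqrt{r/6}$.

By Lemma 2, for at least three quarters of the sets $\sigma$, the sum approximating $F$ has degree less than $k$ on the subcube. Composing it with $A$ shows that the true value is accepted. The majority vote is therefore correct, and Theorem 10 applies with $D=O(\log^2s\log t)$. ■

## 7 Lower Bounds

**Polynomial time.** A *local generator of polynomial stretch* is a family of maps $G:\{0,1\}^\lambda\to\{0,1\}^{\lceil\lambda^{1+\epsilon}\rceil}$, for a constant $\epsilon>0$, with two properties. Each output bit depends on a bounded number of input bits, and no polynomial-size circuit distinguishes the output on a random seed from a random string with non-negligible advantage. The existence of such generators is a widely used cryptographic assumption [16, 17].

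Daniely and Vardi [10] used local generators to prove hardness of learning from random examples. To handle membership queries we make the target reject malformed inputs, as Angluin and Kharitonov do [3]. In the next theorem, time is measured in bit operations.

**Theorem 14** *Assume that a local generator of polynomial stretch exists. For every integer $c\ge1$ there is a constant $s$ such that no randomized algorithm exactly learns the boolean-valued integer sums of $s$ formulas in time $O((nt)^c)$, with success probability at least $1/2$, from membership queries and equivalence queries with polynomial-time evaluable hypotheses. In particular, XORs of monotone DNF formulas cannot be learned in polynomial time.*

**Proof:** By composing the generator with itself a constant number of times and truncating, we may assume that it has $\lambda^2$ output bits, each depending on $\Delta=O(1)$ seed bits. Split the output into $\lambda$ strings $G_1(z),\dots,G_\lambda(z)$ of $\lambda$ bits each. Put $h=4c+2$, and define

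$$\rho_z(i_1,\dots,i_h)=\text{the first bit of }G_{i_1}(G_{i_2}(\cdots G_{i_h}(z)\cdots)).$$

The table of $\rho_z$ has $\lambda^h$ entries and is produced by polynomially many applications of $G$. For random $z$, the whole table is pseudorandom, by the hybrid argument of Goldreich, Goldwasser and Micali [11].

One entry is computed by a complete $\Delta$-ary tree of depth $h$. A node $\nu$ at depth $e$ stands for the bit in some position $j_\nu\in[\lambda]$ of $G_{i_{e+1}}(\cdots G_{i_h}(z)\cdots)$. The root has position 1, and the leaves stand for bits of $z$. The bit at an internal node is a predicate $\pi_\nu$ of the bits at its children. Both $\pi_\nu$ and the children's positions are determined by $i_{e+1}$ and $j_\nu$.

A *record* lists values for $i_1,\dots,i_h$, for all the positions and for all the predicates. It has a constant number of entries, and for large $\lambda$ we may regard each as an element of $[\lambda]$. Call a record *consistent* if it obeys the rules above. There is one consistent record for each $(i_1,\dots,i_h)$, and it does not depend on $z$.

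Encode each entry by $\lambda$ variables, exactly one of which is 1, so that $n=O(\lambda)$. Let $f_z(x)$ be $\rho_z(i_1,\dots,i_h)$ if $x$ encodes a consistent record, and 0 otherwise. Consider the following monotone formulas.

1. For each entry, the OR of its variables.
2. One formula that detects violations. Its terms are the pairs of variables belonging to the same entry, the single variables that give the root a wrong position, and the triples of variables that give $i_{e+1}$, $j_\nu$, and an incompatible value of $\pi_\nu$ or of a child's position.
3. For each leaf, the OR of the variables that give it a position $j$ with $z_j=1$.
4. For each internal node and each of the $2^{2^\Delta}$ predicates, the variable that assigns this predicate to the node.

An input encodes a consistent record exactly when the formulas of the first kind are all true and the second is false. In that case, the formulas of the last two kinds determine its value. So $f_z$ is a boolean function of a constant number of monotone formulas with $t=O(\lambda^3)$ monomials. By Lemma 1, it is an integer sum of a constant number $s$ of formulas.

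Suppose that a learner for these sums runs in time $O((nt)^c)=O(\lambda^{4c})$. Given a table of $\lambda^h$ bits, run the learner for this long. Answer a membership query from the table if it encodes a consistent record, and by 0 otherwise. Test each hypothesis, including the final one, on all consistent records. Accept if it agrees with the table on all of them, and otherwise supply a disagreement as the counterexample. Reject if the run ends without acceptance.

This test has polynomial size, and it accepts the table of $\rho_z$ with probability at least $1/2$. On the other hand, once the learner's coins are fixed, an accepted table is determined by the answers the learner received. These occupy $O(\lambda^{4c+1})$ bits. A random table of $\lambda^{4c+2}$ bits is therefore accepted with exponentially small probability. This contradicts pseudorandomness.

Finally, a boolean-valued integer sum of formulas equals the XOR of those formulas whose coefficients are odd. ■

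**The need for extrapolation.** The next theorem shows what happens when the hypothesis of Theorem 10 fails because the table does not determine the answer. It uses the familiar device of a separate variable for each negated literal [18].

**Theorem 15** *Suppose that $\mathcal G$ has no $(d,D)$-extrapolator because two $\mathcal G$-functions of width at most $d$ have the same table but different values at $[2D]$. Then there are $N>D$ and $g,g'\in\mathcal G$ such that exactly learning arbitrary $M$-term DNF formulas on $N$ variables reduces to exactly learning functions of $2N$ variables of the form*

$$\text{if }\psi\text{ then a constant; else if }\psi'\text{ then }g(\psi_1,\dots,\psi_t)\text{; else }g'(\psi'_1,\dots,\psi'_t).$$

*Here all the $\psi$'s are monotone DNF formulas, with at most $N+M+2^{d+1}t$ terms in all. The reduction is given the two $\mathcal G$-functions as advice. It answers each query with at most one query to the DNF formula or one evaluation of these functions.*

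**Proof:** Take a minimal set on which the two functions differ. It has some size $N>D$. Setting the variables outside it to 0 gives functions $F=g(m_1,\dots,m_t)$ and $F'=g'(m'_1,\dots,m'_t)$ of $N$ variables that differ only at $[N]$.

Let $\varphi$ be the unknown DNF formula, and use variables $x_v,x'_v$ for $v\in[N]$. Let $\psi=\bigvee_vx_vx'_v$. Obtain $\psi'$ from $\varphi$ by writing $x'_v$ for the negation of $x_v$. Obtain $\psi_j$ and $\psi'_j$ from $m_j$ and $m'_j$ by substituting $x_v\vee x'_v$ for the variable $v$; each has at most $2^d$ terms.

If some pair $(x_v,x'_v)$ is $(1,1)$, the displayed function takes the constant value. Otherwise, if some pair is $(0,0)$, then $F$ and $F'$ agree at $x\vee x'$, and the value does not depend on $\varphi$. In the remaining case $x'$ is the complement $\bar x$ of $x$, and the value is $F([N])$ or $F'([N])$ according as $\varphi(x)$ is 1 or 0. This answers membership queries.

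For a hypothesis $f'$, ask whether $\varphi$ is equivalent to the predicate $f'(x,\bar x)=F([N])$. If it is, we have learned $\varphi$. If not, a counterexample $x$ gives the counterexample $(x,\bar x)$ to $f'$. ■

**The exponent.** The same encoding suggests that the product $\log s\log t$ in Theorem 11 will be hard to reduce substantially. Split $N$ pairs $(x_v,x'_v)$ into at most $\lceil\sqrt N\rceil$ groups of at most $\lceil\sqrt N\rceil$ pairs. The condition that a group contains no pair $(0,0)$ is a monotone DNF formula with $2^{O(\sqrt N)}$ terms. So the condition $x'=\bar x$ is a boolean function of $O(\sqrt N)$ monotone formulas.

Now take any XOR-OR-AND circuit of size $2^{\sqrt N}$ on $N$ variables, with negations allowed, and apply Lemma 1 to each of its DNF formulas together with this condition. We obtain a sum of monotone formulas over GF(2), with $s,t=2^{O(\sqrt N)}$, that equals the circuit when $x'=\bar x$ and is 0 elsewhere. A running time of $\exp((\log st)^{2-\delta}\,\mathrm{polylog}\,n)$ in Theorem 11, for any constant $\delta\in(0,1)$, would therefore learn all these circuits exactly in time $\exp(N^{1-\delta/2}\,\mathrm{polylog}\,N)$.

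## 8 Conclusions and Open Problems

Sparse polynomials and monotone DNF formulas lie in a common class, the linear combinations of monotone DNF formulas, that can be learned with queries in quasi-polynomial time. If local generators of polynomial stretch exist, it cannot be learned in polynomial time. The algorithm needs only that the target depends on few monomials, and that the extrapolation problem for short monomials can be solved efficiently on polylogarithmically many variables.

A gap remains between the two bounds. For $s,t=\mathrm{poly}(n)$, the algorithm takes time $n^{O(\log^3n)}$, whereas the lower bound is only superpolynomial. Theorem 14 also leaves open the possibility of polynomial time for smaller classes, such as quotients of ordinary sparse polynomials.

The algorithm of Schapire and Sellie works on every semilattice of finite height. Ours does not, because it relies on deleting very sparse sets of variables. It would be interesting to know whether sums of formulas are learnable on general semilattices. A related question is whether linear combinations of Horn formulas are learnable in quasi-polynomial time, which would bring the theorem of Angluin, Frazier and Pitt [2] into the same framework.

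Finally, our hypotheses are not of the form (1), and Theorem 13 is limited to boolean targets. We do not know whether either restriction can be removed.
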